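# Shortlists Beyond Merit: A Sharp Sixth-Root Law for Contests with Entry Restriction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rank-order contests with $n$ contestants, i.i.d. atomless abilities and linear costs. The designer observes the abilities and may commit to any rule for choosing the shortlist. For $n\ge4$ and every distribution, we determine the optimal total effort and maximum individual effort up to absolute constants. Two finalists and one prize achieve this order in every symmetric equilibrium. For $n\ge 4$ and abilities in $[1,h]$, the largest gain in total effort over the open winner-take-all contest is $(1+o(1))\big(\frac{2nh}{3(n-1)}\big)^{1/6}$ as $h\to\infty$. Rules that use only the ability ranking, with fixed prizes and no further disclosure, gain at most a constant.

## 1 Introduction

Funding agencies and hiring committees usually read applicants' records before inviting a few of them to compete. The natural choice is to invite the strongest. But an invitation also tells its recipient something about her rivals, so the selection rule affects how hard she works. How much can an organizer gain by choosing this rule freely?

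Liu et al. [2025] study a designer who observes all abilities and admits the top $m$ contestants. They report gains over the open contest of $\Theta(\log n)$ in maximum individual effort and $\Theta(n)$ in total effort. These rates come from a first-order condition whose solution need not be an equilibrium, and they do not hold in equilibrium (Remark 1 and Theorem 3).

Their designer, however, knows the abilities and uses only their order. We keep her information and let her use all of it. The gain then becomes unbounded, and it is governed by the spread of abilities rather than by $n$.

### 1.1 Main Results

**Model.** Abilities are i.i.d. from an atomless distribution $F$, costs are linear, and the budget is $1$. The objective is the expected total effort (TE) or the expected maximum individual effort (ME). Let $\mathrm{OPT}(F)$ be its supremum over all admission rules, prize structures, disclosure policies and equilibria. Let $\mathrm{Open}(F)$ be its value in the open winner-take-all contest. A *two-finalist contest* anonymously admits exactly two contestants, awards one prize and discloses nothing else. It always has a symmetric equilibrium (Lemma 3).

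#### 1.1.1 Optimal contest design

Let $p(t)=(n-1)(1-F(t))$ be the expected number of rivals with ability above $t$, and let $v$ be its inverse. Define

$$K(x)=\inf_{t\ge0}\{t+x\,p(t)\},\qquad \Gamma(F)=\int_0^1K(v(s))\,ds .$$

**Theorem 1 (Optimal Effort for Every Distribution).** *There is an absolute constant $c>0$ with the following property. For every $n\ge4$ and every atomless $F$, both objectives satisfy $\mathrm{OPT}(F)\le3\Gamma(F)$, and some two-finalist contest has $\mathrm{TE}\ge\mathrm{ME}\ge c\,\Gamma(F)$ in every symmetric equilibrium.*

For Pareto abilities, the optimal effort is therefore finite exactly when the tail index exceeds $(\sqrt5-1)/2$. For the open contest the threshold is $1/2$ (Corollary 1).

#### 1.1.2 Comparison with the contest without a shortlist

**Theorem 2 (Sharp Gain from a Shortlist).** *Let $F$ range over atomless distributions on $[1,h]$. As $h\to\infty$, uniformly in $n\ge4$,*

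$$\sup_F\frac{\mathrm{OPT}_{\rm TE}(F)}{\mathrm{Open}_{\rm TE}(F)}\sim\Big(\frac{2n}{3(n-1)}\,h\Big)^{1/6},\qquad \sup_F\frac{\mathrm{OPT}_{\rm ME}(F)}{\mathrm{Open}_{\rm ME}(F)}\sim\Big(\frac{2(2n-1)}{3(n-1)}\,h\Big)^{1/6}.$$

*Each rate is attained by a two-finalist contest, in every symmetric equilibrium, for a distribution with a continuous positive density.*

A contest is *ordinal* if its prizes are fixed, it discloses only admission, and the admitted positions in the ability ranking are drawn independently of the abilities. The top-$m$ shortlist is an example.

**Theorem 3 (Ordinal Shortlists).** *There is an absolute constant $C$ such that, for every $n\ge2$, every atomless $F$ and either objective, every equilibrium of every ordinal contest yields at most $C\cdot\mathrm{Open}(F)$.*

### 1.2 Related Literature

Among open rank-order contests with linear costs, winner-take-all is optimal for total effort [Moldovanu and Sela 2001] and for maximum effort [Chawla et al. 2019]. Moldovanu and Sela [2006] study sub-contests whose winners meet in a final. Sun et al. [2024] and Liu et al. [2025] analyze the top-$m$ shortlist.

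Liu et al. [2026] note that equilibrium existence is often not guaranteed in these shortlist models, and they disclose the cut-off ability instead. For a fixed bounded distribution, they obtain no gain in total effort and an asymptotic gain of $4/3$ in maximum effort. Under complete information, Baye et al. [1993] showed that excluding the strongest contestant can help the designer.

A shortlist correlates the finalists' abilities, so monotone equilibria may fail to exist [Krishna and Morgan 1997; Chi et al. 2019]. Our arguments do not assume monotonicity.

The starting point of our upper bound is that rivals never bid above their values. Bergemann et al. [2017] use this idea to bound first-price revenue over all information structures in which bidders know their own values. Our existence proof adapts the payoff-security argument of Reny [1999]. To our knowledge, the matching constructions, the sixth-root law and the Pareto threshold are new.

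## 2 Model and Preliminaries

There are $n\ge2$ contestants with i.i.d. abilities from an atomless distribution $F$ on $(0,\infty)$. A contest proceeds as follows.

1. The designer commits to a measurable, possibly random, rule. It maps the ability profile to a shortlist, to prizes $V_1\ge V_2\ge\dots\ge0$ with sum at most $1$, and to private messages.
2. Each admitted contestant knows her ability and her message, and chooses an effort $e\ge0$. The others exert zero effort.
3. Prizes are awarded in decreasing order of effort, with ties broken uniformly at random.

A contestant with ability $x$ who wins $V$ has utility $V-e/x$, or equivalently $xV-e$. Equilibria are Bayesian Nash equilibria and may be mixed. We ignore null sets of abilities and efforts.

We call $s=p(x)$ the *quantile* of ability $x$. It is uniform on $[0,n-1]$, and smaller quantiles are stronger. The corresponding ability is $v(s)=\inf\{t\ge0:p(t)\le s\}$. Put $\nu=n/(n-1)$, so that summing an expectation over all contestants gives $\nu\int\cdot\,ds$. We also write

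$$s_j=2^{-j},\qquad v_j=v(s_j),\qquad S=\sum_{j\ge1}s_j^2v_j,\qquad R=\int_0^1s\,v(s)\,ds .$$

Let $\beta=1$ for TE and $\beta=n/(2n-1)$ for ME.

**Lemma 1 (The Open Contest).** *For either objective, $\mathrm{Open}(F)=\int_0^\infty\psi(p(t))\,dt$, where $\psi$ is nondecreasing, $\psi(n-1)=\beta$, and*

$$\tfrac\nu2(1-2s)s^2\le\psi(s)\le\tfrac\nu2s^2 .$$

*Moreover, $\frac38S\le R\le\frac32S$ and $R\le32\,\mathrm{Open}(F)$.*

## 3 Contestant Equilibrium

### 3.1 Equilibrium Efforts

**Lemma 2 (Effort Caps).** *In any equilibrium of any contest, consider an admitted contestant with ability $x$, information $I$ and effort $e$. Then:*

*(a) $e\le x\,\mathbb E[\text{her prize}\mid I]\le x$;*

*(b) $e\le t+x\Pr[\text{some admitted rival exerts more than }t\mid I]$ for every $t\ge0$.*

**Remark 1.** By part (a), total effort never exceeds the highest possible ability. The unbounded growth in Theorems 5 and 6 of Liu et al. [2025] is thus impossible for a fixed bounded distribution. Concretely, let $F$ be uniform on $[0,1]$, with $n=5$, $m=2$ and one prize. Their formula assigns the top ability the effort

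$$\int_0^1\frac{4t}{4-3t}\,dt=\frac{16}9\ln4-\frac43>1.13,$$

so abilities near $1$ would prefer to exert nothing.

**Lemma 3 (Existence).** *Every two-finalist contest has a symmetric equilibrium.*

### 3.2 Posterior Beliefs

The designer has almost complete control over the beliefs of rare, strong contestants.

**Lemma 4 (Designing Beliefs).** *Let $n\ge4$ and $0<\sigma\le\frac12$. Call a contestant* strong *if her quantile is at most $\sigma$. Let $a:(0,\sigma]\to[0,1-\sigma]$ and $k:(0,\sigma]^2\to[0,1-\sigma]$ be measurable, with $k$ symmetric. There is a two-finalist contest in which a strong contestant with quantile $s$ is admitted in three disjoint ways:*

1. *(solo) with probability $a(s)$, as the only strong contestant;*
2. *(paired) with probability $k(s,s')\,ds'$, against a strong rival with quantile in $ds'$;*
3. *(residual) with probability at most $s^2$, against some rival.*

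Write $J(s)$ for her total admission probability. She maximizes $v(s)\Pr[\text{admitted and wins}]-J(s)e$. The next lemma says that a group whose members often meet each other must spread out its efforts.

**Lemma 5 (Pools).** *In Lemma 4, suppose $k=k_0>0$ on $C\times C$, and $v(s)k_0|C|/J(s)\ge w>0$ for all $s\in C$. In any symmetric equilibrium, the effort distribution $G$ of a uniformly random quantile in $C$ is continuous and satisfies $G(t)\le t/w$ for all $t\ge0$.*

## 4 Optimal Contest Design

A contestant can always choose an effort just above $t$. She then loses only if some rival has ability above $t$. This limits what any design can extract from her.

**Proposition 1 (Upper Bound).** *For $n\ge2$ and $0<\varepsilon\le1$, every equilibrium of every contest satisfies*

$$\mathrm{ME}\le\mathrm{TE}\le v(\varepsilon)+\nu\int_0^\varepsilon K(v(s))\,ds .$$

*In particular, $\mathrm{TE}\le3\Gamma(F)$.*

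To match this bound, we give abilities two roles. *Challengers* are admitted rarely, so an admitted challenger expects serious competition and works hard. *Champions* are much stronger and are often admitted against weak rivals. A champion cannot tell when her rival is weak. She therefore exerts enough effort to beat a challenger, even though she seldom meets one.

**Proposition 2 (Lower Bound).** *For $n\ge4$, some two-finalist contest has $\mathrm{ME}\ge c\,\Gamma(F)$ in every symmetric equilibrium, where $c>0$ is absolute.*

Propositions 1 and 2 prove Theorem 1, including when $\Gamma(F)=\infty$.

**Corollary 1 (Pareto Abilities).** *Let $n\ge4$ and $F(x)=1-x^{-\alpha}$ on $[1,\infty)$. For either objective, $\mathrm{Open}(F)<\infty$ if and only if $\alpha>\frac12$, while $\mathrm{OPT}(F)<\infty$ if and only if $\alpha>\frac{\sqrt5-1}2$.*

## 5 Shortlist vs. No Shortlist

Theorem 2 follows from the next two propositions.

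**Proposition 3.** *For either objective, every $n\ge2$ and every atomless $F$ on $[1,h]$,*

$$\mathrm{OPT}(F)\le\Big[\Big(\frac{2\nu h}{3\beta}\Big)^{1/6}+O(h^{1/9})\Big]\mathrm{Open}(F),$$

*with an absolute implied constant.*

The exponent is $1-\frac12-\frac13$. The open contest's effort controls the $L^2$ norm of the champions' frequency and the $L^3$ norm of their marginal effort. Hölder's inequality combines the two.

**Proposition 4.** *For either objective and $n\ge4$, there are a distribution $F$ on $[1,h]$ with continuous positive density and a two-finalist contest whose symmetric equilibria all satisfy*

$$\mathrm{TE}\ge\mathrm{ME}\ge(1-o(1))\Big(\frac{2\nu h}{3\beta}\Big)^{1/6}\mathrm{Open}(F)$$

*as $h\to\infty$, uniformly in $n$.*

In this example, champions have ability about $h$ and quantile of order $h^{-1/2}$. Challengers have ability of order $h^{2/3}$ and quantile of order $h^{-1/3}$. The open contest yields $\Theta(1)$. With the shortlist, each champion exerts effort of order $h^{2/3}$, which yields $\Theta(h^{1/6})$.

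An ordinal rule cannot reproduce these beliefs. It cannot hide from a rare contestant that her rivals are probably much weaker. This is the idea behind Theorem 3, which is proved in Appendix C.

## 6 Towards Practical Applications

Large gains also require an irregular distribution. Recall that $F$ is *regular* if $s\,v(s)$ is concave.

**Corollary 2.** *For $n\ge2$ and atomless $F$, $\mathrm{OPT}(F)\le12\sup_{0<s\le1}s\,v(s)$. If $F$ is regular, then $\mathrm{OPT}(F)=O(\mathrm{Open}(F))$, with an absolute constant.*

For other distributions, computing $\Gamma(F)$ tells the designer, up to a constant factor, how much any shortlist can achieve.

## 7 Conclusion and Future Works

Under linear costs and with $n\ge4$, we have determined the optimal effort up to constants for every distribution, and the largest gain from a shortlist with its leading constant. Three questions remain. We did not optimize the constants in Theorems 1 and 3. Our constructions do not cover $n=3$, where residual admissions are no longer negligible. Finally, the analogue of the exponent $1/6$ for nonlinear costs is unknown to us.

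## A Missing Proofs in Sections 2 and 3

### Proof of Lemma 1

The standard symmetric equilibrium of the open contest is

$$b(x)=\int_0^xy\,dF^{n-1}(y)=\int_0^\infty\big(F^{n-1}(x)-F^{n-1}(t)\big)^+dt .$$

Its total effort is the expected second-highest ability. With $q=s/(n-1)$, the integral formula therefore holds for

$$\psi_{\rm TE}=\Pr[\mathrm{Bin}(n,q)\ge2],\qquad \psi_{\rm ME}=\int_{1-q}^1nu^{n-1}\big(u^{n-1}-(1-q)^{n-1}\big)du .$$

Both vanish at $q=0$ and equal $\beta$ at $q=1$. Their derivatives in $q$ are

$$n(n-1)q(1-q)^{n-2}\qquad\text{and}\qquad(n-1)(1-q)^{n-2}\big(1-(1-q)^n\big).$$

Each lies between $n(n-1)q(1-q)^{2n-3}$ and $n(n-1)q$. Since $(1-q)^{2n-3}\ge1-2s$, integration gives the bounds on $\psi$.

The lower bound for $s\le\frac14$ and monotonicity give $\psi(s)\ge\min\{1,s\}^2/64$. Hence $R=\frac12\int_0^\infty\min\{1,p\}^2\,dt\le32\,\mathrm{Open}(F)$. Finally, $\int_{s_{j+1}}^{s_j}s\,ds=\frac38s_j^2$, and $v_j\le v\le v_{j+1}$ on this interval. Summing over $j\ge0$ compares $R$ with $S$. ∎

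### Proof of Lemma 2

Zero effort gives nonnegative utility, which proves (a). For (b), suppose $e>t$ and consider a deviation to $t'\in(t,e)$. If no admitted rival exceeds $t$, both efforts win first prize. Otherwise the deviation loses at most $1$ in prize. So $e-t'$ is at most $x$ times the stated probability. Let $t'\downarrow t$. ∎

### Proof of Lemma 3

Let $\lambda$ be the joint measure of a contestant's quantile and her rival's, on the event that she is admitted. It is symmetric, by anonymity. Write the effort of quantile $s$ as $y\,v(s)$ with $y\in[0,2]$. A strategy is then a kernel $\mu_s(dy)$.

The set of such kernels is compact in the weakest topology that makes integrals of bounded measurable functions, continuous in $y$, continuous in $\mu$ [Balder 1988]. Using the utility $V-e/x$ and the symmetry of $\lambda$, the ex-ante gain from deviating from $\mu$ to $\rho$ is

$$\Psi(\rho,\mu)=\int\Big[\tfrac12\,\mathrm{sgn}\big(yv(s)-y'v(s')\big)-y+y'\Big]\rho_s(dy)\,\mu_{s'}(dy')\,\lambda(ds,ds').$$

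This function is affine in each argument, and $\Psi(\rho,\mu)=-\Psi(\mu,\rho)$.

Call $\rho$ *diffuse* if every $\rho_s$ is atomless. In that case $\Psi(\rho,\cdot)$ is continuous. For diffuse $\rho^1,\dots,\rho^r$, the skew-symmetric matrix game $(\Psi(\rho^i,\rho^j))_{i,j}$ has value zero. So some mixture $\mu$ of them satisfies $\Psi(\rho^i,\mu)\le0$ for all $i$. By compactness, a single $\mu$ satisfies $\Psi(\rho,\mu)\le0$ for all diffuse $\rho$.

Efforts above one's ability are worse than zero effort, so it suffices to consider deviations with $y\le1$. Adding uniform noise from $[0,\delta]$ to $y$ makes such a deviation diffuse and lowers its payoff by at most $\delta$. Letting $\delta\downarrow0$ shows that $\mu$ is an equilibrium. ∎

### Proof of Lemma 4

Let $z=1-\sigma/(n-1)$, so that $z^{n-2}\ge z^{n-1}\ge1-\sigma$. The designer acts as follows.

- If exactly one contestant is strong, with quantile $s$, she is admitted together with the weakest contestant with probability $a(s)/z^{n-1}$.
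- If exactly two are strong, with quantiles $s$ and $s'$, they are admitted with probability $k(s,s')/z^{n-2}$.
- In all remaining events, the two weakest contestants are admitted.

The first two cases give exactly the solo and paired probabilities. In the third, quantile $s$ is admitted only if at least $n-2$ rivals are stronger. Since $n\ge4$, this has probability at most $(n-1)\big(\frac s{n-1}\big)^{n-2}\le s^2$. ∎

### Proof of Lemma 5

If $G$ had an atom, a member of $C$ exerting that effort would gain by raising it slightly. So $G$ is continuous.

Suppose $0<\delta<G(t)$. Some $s\in C$ has a best response $e<t$ with $G(e)<\delta$. Raising $e$ to $t$ is not profitable, so $v(s)k_0|C|\,(G(t)-\delta)\le J(s)\,t$. Let $\delta\downarrow0$. ∎

## B Missing Proofs in Section 4

### Proof of Proposition 1

By Lemma 2(a) and the budget constraint, the contestants with quantile above $\varepsilon$ together contribute at most $v(\varepsilon)$.

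Now fix a contestant with ability $x$. A rival who exerts more than $t$ has ability above $t$, by Lemma 2(a). By independence, such a rival exists with probability at most $p(t)$. Averaging Lemma 2(b) over her information bounds her expected effort by $t+xp(t)$ for every $t$, and hence by $K(x)$. This proves the first claim.

If $t<v(1)$ then $p(t)\ge1$. So $K(x)\ge v(1)$ whenever $x\ge v(1)$, and therefore $v(1)\le\Gamma(F)$. Take $\varepsilon=1$ and use $\nu\le2$. ∎

### Proof of Proposition 2

Take $\sigma=\frac12$. For $j\ge1$ let $C_j=(\frac34s_j,s_j]$, and let $D=\bigcup_{j\ge1}(\frac12s_j,\frac34s_j]$. We build two contests with Lemma 4 and fix any symmetric equilibrium of each. Unspecified values of $a$ and $k$ are zero.

**Contest 1.** Set $k=\frac12$ on each $C_j\times C_j$. For $s\in C_j$,

$$s_j/8\le J(s)\le s_j/8+s_j^2\le5s_j/8 .$$

Lemma 5 applies with $w=v_j/5$, so the mean effort in $C_j$ is at least $v_j/10$. There are two finalists, so

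$$\mathrm{ME}_1\ge\tfrac12\mathrm{TE}_1\ge\tfrac12\sum_{j\ge1}\frac{s_j}4\cdot\frac{s_j}8\cdot\frac{v_j}{10}=\frac S{640}.\tag{1}$$

**Contest 2.** Call $j$ *usable* if $s_jv_{j+1}\le v_j/2$. For usable $j$, set $k=\frac12$ on $C_j\times C_j$, and set

$$a(s)=s_j\,v(s)/v_j\in[s_j,\tfrac12]\qquad(s\in C_j).$$

Call $j$ *eligible* for $s\in D$ if $j$ is usable, $s\le s_{j+1}$, and $v(s)\ge50v_j$. Put $m_j(s)=\min\{v_j,s_jv(s)\}$.

If $s\in D$ has an eligible index, call $s$ a *champion*, and let $j=j(s)$ be the smallest eligible index that maximizes $m_j(s)$. Set

$$k(s,s')=k(s',s)=\tfrac12\quad(s'\in C_j),\qquad a(s)=\min\Big\{\frac12,\frac{s_jv(s)}{100v_j}\Big\}.$$

Write $m^*(s)=m_{j(s)}(s)$ for champions, and $m^*(s)=0$ elsewhere in $D$.

*Challengers' efforts.* Let $s\in C_j$ with $j$ usable. Her paired rivals have quantile at most $s_j$, so her non-solo admission probability is at most $s_j/2+s_j^2\le s_j$. Hence $a(s)\le J(s)\le2a(s)$.

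A solo rival exerts at most $v_1\le v_j$. Lemma 2(b) therefore bounds her effort by $v_j+v(s)s_j/a(s)=2v_j$. Lemma 5 applies with $w=v_j/16$. So a random member of $C_j$ exerts effort in $(v_j/32,\,2v_j]$ with probability at least $\frac12$.

*Champions' efforts.* Let $s$ be a champion and $j=j(s)$. Since $v(s)\ge50v_j$,

$$J(s)\le a(s)+\frac{s_j}8+s^2\le a(s)+\frac{s_j}4\le\frac{s_jv(s)}{50v_j}.$$

Suppose she exerts at most $v_j/32$. Moving to $3v_j$ gains at least $v(s)\cdot\frac{s_j}8\cdot\frac12=s_jv(s)/16$. It costs at most $3v_jJ(s)\le3s_jv(s)/50$, which is smaller. So her effort exceeds $v_j/32$.

The solo events of different contestants are disjoint, and $a(s)v_j\ge m^*(s)/100$. Therefore

$$\mathrm{ME}_2\ge\frac1{3200}\int_Dm^*(s)\,ds.\tag{2}$$

**Comparison with $\Gamma$.** Let $M(s)=\sup_{j\ge1}m_j(s)$, and let $j$ be the first index with $v_j\ge s_jv(s)$.

- If $j=1$, then $K(v(s))\le v_1+s_1v(s)=v_1+m_1(s)$.
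- If $j>1$, then $K(v(s))\le v_{j-1}+s_{j-1}v(s)=m_{j-1}(s)+2m_j(s)$.

Thus $K(v(s))\le v_1+3M(s)$. Since $K\circ v$ is nonincreasing,

$$\Gamma\le2\int_0^{1/2}K(v(s))\,ds\le4\int_DK(v(s))\,ds\le4v_1+12\int_DM(s)\,ds.\tag{3}$$

An index $j$ can fail to be eligible for $s\in D$ in three ways.

- If $s>s_{j+1}$, then $m_j(s)\le2s\,v(s)$.
- If $v(s)<50v_j$, then $m_j(s)\le50s_jv_{j+1}$.
- If $j$ is not usable, then $m_j(s)\le v_j<2s_jv_{j+1}$.

Consequently,

$$M(s)\le m^*(s)+2s\,v(s)+50\sum_{j:\,s\le s_{j+1}}s_jv_{j+1}.$$

Integration gives $\int_DM\le\int_Dm^*+2R+100S$. We also have $R\le\frac32S$ and $v_1\le4S$. So (1)–(3) give $\Gamma\le C'(\mathrm{ME}_1+\mathrm{ME}_2)$ for an absolute constant $C'$.

This holds for every pair of symmetric equilibria. Hence one of the two contests guarantees $\Gamma/(2C')$ in all of its symmetric equilibria. ∎

### Proof of Corollary 1

By Lemma 1, $\mathrm{Open}(F)$ is finite exactly when $\int_1^\infty t^{-2\alpha}dt$ is. For fixed $n$, we have $K(x)=\Theta(x^{1/(1+\alpha)})$ as $x\to\infty$, and $v(s)=((n-1)/s)^{1/\alpha}$. So $\Gamma(F)<\infty$ exactly when $\alpha(1+\alpha)>1$. Apply Theorem 1. ∎

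## C Missing Proofs in Sections 5 and 6

### Proof of Proposition 3

Let $\varepsilon=\min\{\frac14,h^{-1/18}\}$, and define

$$P(t)=\min\{\varepsilon,p(t)\},\qquad L(x)=\inf_{t\ge0}\{t+xP(t)\},\qquad Q=\int_0^hP^2 .$$

The function $L$ is concave and nondecreasing, with $0\le L(x)\le\varepsilon x$. Replacing $t$ by $\max\{t,v(\varepsilon)\}$ shows that $K(x)\le v(\varepsilon)+L(x)$. Also $Q\ge\varepsilon^2v(\varepsilon)$. Proposition 1 and Fubini's theorem now give

$$\mathrm{TE}\le\frac{2Q}{\varepsilon^2}+\nu\int_0^hL'(x)P(x)\,dx.\tag{4}$$

On $[0,1]$ we have $p=n-1$ and $P=\varepsilon$. So Lemma 1 gives

$$\mathrm{Open}(F)\ge\beta+\tfrac\nu2(1-2\varepsilon)(Q-\varepsilon^2)\ge(1-2\varepsilon)\big(\beta+\tfrac\nu2Q\big).\tag{5}$$

Put $\tau=L(h)\le h$, $A=\int_\tau^hP^2$ and $B=\int_0^\tau P^2$. The key inequality is

$$\int_0^hL'(x)^3\,dx\le3B.\tag{6}$$

To prove it, for $y>0$ define

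$$\xi(y)=\max_{0\le x\le h}\{L(x)-xy\}=\int_0^h(L'(x)-y)^+dx\le\tau .$$

If $0\le t<\xi(y)$, the maximizing $x$ satisfies $t+xP(t)\ge L(x)>t+xy$. So $P(t)>y$. Therefore

$$B=\int_0^\infty2y\,\big|\{t<\tau:P(t)>y\}\big|\,dy\ge\int_0^\infty2y\,\xi(y)\,dy=\frac13\int_0^hL'(x)^3\,dx,$$

which is (6).

Hölder's inequality and (6) give $\tau=\int_0^hL'\le h^{2/3}(3B)^{1/3}$. With exponents $6,2,3$, they also give

$$\int_\tau^hL'P\le h^{1/6}A^{1/2}(3B)^{1/3},\qquad \int_0^\tau L'P\le\tau^{1/6}B^{1/2}(3B)^{1/3}\le2h^{1/9}B^{8/9}.$$

By the weighted AM–GM inequality,

$$\beta+\tfrac\nu2Q=\tfrac16(6\beta)+\tfrac12(\nu A)+\tfrac13\big(\tfrac32\nu B\big)\ge\big(\tfrac32\beta\big)^{1/6}\nu^{5/6}A^{1/2}(3B)^{1/3}.$$

Substituting these bounds into (4), and using $B^{8/9}\le1+Q$, yields

$$\mathrm{TE}\le\Big(\frac{2\nu h}{3\beta}\Big)^{1/6}\big(\beta+\tfrac\nu2Q\big)+O(h^{1/9})(1+Q).$$

The claim follows from (5), since $\varepsilon h^{1/6}\le h^{1/9}$ and $\mathrm{ME}\le\mathrm{TE}$. ∎

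### Proof of Proposition 4

Fix an integer $N\ge20$, and let $\delta=1/N$ and $\gamma=1+5\delta$. Asymptotic notation refers to $h\to\infty$ with $N$ fixed, and is uniform in $n$. Put

$$r=\Big(\frac{6\beta}{\nu h}\Big)^{1/2},\qquad T=\Big(\frac{12\beta h^2}\nu\Big)^{1/3},\qquad\Delta=\delta^2T .$$

**The distribution.** Choose $F$ with a continuous positive density on $[1,h]$ such that

$$p(t)=r+\frac\gamma h\,(T+\Delta-t)^++o(r)\qquad\text{uniformly on }[1+\delta,\,h-1].$$

Such an $F$ exists: approximate this piecewise linear function by a smooth one with negative derivative, and extend it so that $p(1)=n-1$ and $p(h)=0$. By Lemma 1,

$$\mathrm{Open}(F)\le\beta(1+\delta)+\frac\nu2\Big(r^2h+\frac{\gamma^2(T+\Delta)^3}{3h^2}\Big)+o(1)\le6\beta\gamma^3+o(1).\tag{7}$$

Here we used $\frac\nu2r^2h=3\beta$, $\frac{\nu T^3}{6h^2}=2\beta$, and $(1+\delta^2)^3\le\gamma$.

**The contest.** Take $\sigma=p(1+\delta)=O(h^{-1/3})$. For $\ell=1,\dots,N^2$, let $w_\ell=\ell\Delta$. Define the following sets of quantiles.

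| Group | Abilities | Measure, up to a factor $1+o(1)$ |
|---|---|---|
| Pool $C_\ell$ | $[w_\ell,\ w_\ell+\delta\Delta]$ | $\gamma\delta\Delta/h$ |
| Challengers $M_\ell$ | $[w_\ell+2\delta\Delta,\ w_\ell+\Delta)$ | $\gamma(1-2\delta)\Delta/h$ |
| Champions $D$ | $[h-1,\ h]$ | $r$ |

Apply Lemma 4 with $a=1-\sigma$ on $D$, and with the symmetric function

$$k=1-\sigma\ \text{ on }C_\ell\times C_\ell\text{ and on }D\times M_\ell,\qquad k=h^{-1/12}\ \text{ on }C_\ell\times M_\ell .$$

All other values of $a$ and $k$ are zero.

A member of $C_\ell$ meets $C_\ell$ with probability $\Theta(h^{-1/3})$, and is otherwise admitted with probability $O(h^{-5/12})$. A member of $M_\ell$ meets $C_\ell$ with probability $\Theta(h^{-5/12})$, and is otherwise admitted with probability $O(h^{-1/2})$. So there is $\theta=o(1)$ such that, conditional on admission, either of them faces a uniformly random member of $C_\ell$ with probability at least $1-\theta$.

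Fix a symmetric equilibrium.

**Challengers exert almost their ability.** Fix $\ell$, and put $w'=w_\ell+\delta\Delta$ and $w''=w_\ell+2\delta\Delta$. Let $G$ be the effort distribution of $C_\ell$, and let $\bar e$ be the top of its support. By Lemma 5, $G$ is continuous and $\bar e\ge(1-\theta)w_\ell$.

Apply Lemma 2(b) to members of $C_\ell$ whose efforts approach $\bar e$. For every $e\ge0$, this gives

$$\bar e-e\le w'\big(1-G(e)+\theta\big).$$

Suppose a member of $M_\ell$ has a best response $e<\bar e$. She does not gain by moving to $\bar e$, so

$$w''(1-\theta)\big(1-G(e)\big)\le\bar e-e .$$

Combining the two inequalities,

$$(\bar e-e)\Big(1-\frac{w'}{(1-\theta)w''}\Big)\le\theta w'.$$

For fixed $N$, the ratio $w'/w''$ is bounded away from $1$. Hence $\bar e-e=o(T)$. Together with Lemma 2(a), this shows that for large $h$ every member of $M_\ell$ exerts effort in $(w_\ell-\Delta/2,\ w_\ell+\Delta)$.

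**Champions exert almost $T$.** Suppose a champion exerts $e\le(1-\delta)T$. Then $\Delta\le\delta(T-e)$. She loses to every group $M_\ell$ with $w_\ell\ge e+\Delta/2$, and there are at least $(T-e-\Delta)/\Delta$ such groups. Moving to $T+\Delta$ beats all of them.

She meets $M_\ell$ with probability $(1-\sigma)|M_\ell|$, and her ability is at least $h-1$. So the move gains at least

$$(1-o(1))\,\gamma(1-2\delta)(1-\delta)(T-e).$$

Since $J\le1$, it costs at most $(1+\delta)(T-e)$. For $\delta\le1/20$ we have $(1+5\delta)(1-2\delta)(1-\delta)>1+\delta$. So the move is profitable for large $h$, a contradiction.

**The gain.** Counting only the solo admissions of champions gives $\mathrm{ME}\ge(1-o(1))(1-\delta)\,\nu rT$. A direct calculation gives

$$\frac{\nu rT}{6\beta}=\Big(\frac{2\nu h}{3\beta}\Big)^{1/6}.$$

By (7), the gain is at least $(1-o(1))(1-\delta)\gamma^{-3}$ times this quantity. Letting $N\to\infty$ sufficiently slowly with $h$ completes the proof. ∎

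### Proof of Theorem 3

Let $\alpha_i$ be the probability that position $i$ in the ability ranking is admitted. Fix $j\ge2$ and a contestant with quantile $s\le s_j$, and put $q=s/(n-1)$. She is in position $i$ with probability

$$\pi_i=\binom{n-1}{i-1}q^{i-1}(1-q)^{n-i},$$

so she is admitted with probability $J=\sum_i\alpha_i\pi_i$.

We have $\pi_{i+1}/\pi_i\le s/(1-q)\le\frac43s\le\frac13$, and thus $\sum_{i'>i}\pi_{i'}\le2s\pi_i$. The probability that a stronger rival is admitted is therefore at most

$$\sum_i\alpha_i\sum_{i'>i}\pi_{i'}\le2sJ .$$

Given her position and the admitted positions, her weaker rivals have independent uniform quantiles on $(s,n-1]$. One of them has quantile at most $s_j$ with probability at most $(s_j-s)/(1-q)\le2(s_j-s)$. Adding the two cases, she faces a rival with quantile at most $s_j$ with probability at most $2s_j$, conditional on admission.

Let $b_j$ be the essential supremum of the efforts of all contestants with quantile above $s_j$. Lemma 2(a) gives $b_2\le v_2$. Lemma 2(b) with $t=b_j$ gives

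$$b_{j+1}\le b_j+2s_jv_{j+1}=b_j+4s_{j+1}v_{j+1}.$$

Quantiles above $s_2$ contribute at most $v_2$ in total, by Lemma 2(a). Hence

$$\mathrm{ME}\le\mathrm{TE}\le v_2+\nu\sum_{j\ge3}s_jb_j\le v_2+\nu\Big(\frac{v_2}4+8\sum_{j\ge3}s_j^2v_j\Big)=O(S).$$

Lemma 1 gives $S=O(\mathrm{Open}(F))$ for either objective. ∎

### Proof of Corollary 2

Let $H=\sup_{0<s\le1}s\,v(s)$. For $0<s\le1$,

$$K(v(s))\le v(\sqrt s)+v(s)\sqrt s\le2H/\sqrt s .$$

So $\Gamma(F)\le4H$, and Proposition 1 gives the first claim. If $s\,v(s)$ is concave, then $R\ge H/2$, and Lemma 1 gives the second. ∎
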